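# On the Initialization of Relational Graph Neural Networks: A Sharp Criterion for Variance Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Initialization methods for Graph Neural Networks (GNNs) aim to keep the variance of embeddings and gradients constant across layers. We determine when this is possible for relational GNNs such as RGCN, which have one weight matrix per edge type. We study bias-free ReLU networks with nonnegative aggregation weights on a fixed connected graph with self-loops and inverse relations. The weights are independent Gaussians, whose variances may differ arbitrarily between layers and by a bounded factor between relations.

We prove a dichotomy that holds at every depth $L$ and at every width $m$ above a threshold depending on the graph and on that factor. If the graph satisfies an explicit condition, which we call *coherence*, both variances can be stabilized. Otherwise the ratio of backward to forward gain is $O(e^{-cL}+1/m)$, so no such initialization stabilizes both in a deep, wide network. When the variance ratios between relations are the same in all layers, the ratio of gains is $\Theta(\gamma^L+1/m)$, where $\gamma<1$ is a quotient of two Perron eigenvalues. A four-node path with two edge types is already incoherent. Finally, we give a weight variance at which mirrored initialization stabilizes both variances on every graph in this class.

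## 1. Introduction

GNNs compute node embeddings by repeatedly aggregating over neighbors (Kipf & Welling, 2017; Hamilton et al., 2017). Knowledge graphs, molecules and directed networks have several types of edges. RGCN (Schlichtkrull et al., 2018) and its relatives handle them by giving each type its own weight matrix.

Classic initializations choose the variance of these matrices so that neither the forward nor the backward signal drifts with depth (Glorot & Bengio, 2010; He et al., 2015). Li et al. (2023) brought this program to GNNs. Assuming, among other things, that message propagation paths are perfectly correlated, they derived one rule for each direction, VirgoFor and VirgoBack. They left models with several levels of aggregation, such as RGCN, open. For a single symmetric nonnegative operator, DeZoort & Hanin (2023) showed that dividing the Kaiming variance by the squared top eigenvalue removes exponential growth and decay.

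One might expect that relational GNNs only need a different constant. We show that the right constant need not exist. With several relations, nodes that are averaged together can keep different embeddings at every depth. Each ReLU then adds to the covariance of such nodes a term that has no counterpart in the backward pass. The two variances grow at different rates, and rescaling a layer changes both by the same factor.

Our contributions, in the setting of Section 2, are as follows.

- We give an exact criterion, coherence, for the two rates to agree. At infinite width it is equivalent to oversmoothing of the nodes that are reached along the same metapaths (Theorem 3.2).
- We bound the ratio of backward to forward gain at every depth and every sufficiently large finite width, with no assumption on paths or on gradient independence. On an incoherent graph it falls geometrically to a plateau of order $1/m$ (Theorem 3.3).
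- We give a stable independent initialization for coherent graphs, and a stable mirrored initialization for all graphs in our class (Section 4).

## 2. Preliminaries

Table 1 lists the main notation.

| Symbol | Meaning |
|---|---|
| $n,\ m,\ L$ | number of nodes, width, depth |
| $A_r$ | aggregation matrix of relation $r$ |
| $H^l,\ h_i^l$ | embedding matrix at layer $l$, and its $i$-th row |
| $2s_r^l/m$ | variance of the entries of $W_r^l$ |
| $F_L,\ B_L$ | forward and backward gain |
| $\mathcal D$ | set of linked pairs of nodes |
| $\lvert\cdot\rvert,\ \circ$ | Euclidean or Frobenius norm, entrywise product |

*Table 1. Notation.*

### 2.1 Relational Graph Neural Networks

A relational graph consists of entrywise nonnegative $n\times n$ matrices $A_0,\dots,A_R$. We call $j$ an *$r$-neighbor* of $i$ if $A_r(i,j)>0$. Node $i$ *has relation $r$* if it has an $r$-neighbor. A layer computes

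$$Z^{l+1}=\sum_{r=0}^R A_rH^lW_r^l,\qquad H^{l+1}=\sigma(Z^{l+1}),\tag{1}$$

where $H^l\in\mathbb R^{n\times m}$ and $\sigma$ is the ReLU, with $\sigma'(0)=0$.

We assume throughout that the graph is connected, that $A_0=I$, and that relations have inverses: for each $r$ there is an $\bar r$ such that $A_{\bar r}$ has the same support as $A_r^{\top}$. Self-loops and inverses are part of the RGCN design, and an undirected relation is its own inverse. Mean, sum and degree-normalized aggregation are all allowed.

The input $H^0$ is any nonzero matrix with nonnegative entries. By conditioning, our results then apply above any nonzero hidden layer. For signed features, one counts layers from the first ReLU.

### 2.2 Classic Initializations Used by Relational GNNs

The entries of all $W_r^l$ are independent, with law $\mathcal N(0,2s_r^l/m)$. We fix $\kappa\in(0,1]$ and call the schedule $(s_r^l)$ *balanced* if $s_r^l\ge\kappa s_{r'}^l>0$ for all $r,r',l$. It is *stationary* if $s_r^l=g_ls_r$ for some numbers $g_l$ and $s_r$.

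Gaussian Kaiming and Xavier initialization are balanced and stationary, and so is any layerwise rescaling of them, such as Virgo. Some balance is needed, since switching off every relation except $A_0$ leaves an MLP.

We measure variances by second moments. The *forward gain* and *backward gain* are

$$F_L=\frac{\mathbb E|H^L|^2}{|H^0|^2},\qquad B_L=\frac1{nm}\,\mathbb E\Big|\frac{\partial H^L}{\partial H^0}\Big|^2 .$$

An initialization is stable if both stay of order one. With a Gaussian readout and uniformly random labels, the expected squared gradient of the cross-entropy loss with respect to $H^0$ is comparable to $B_L$. For arbitrary labels it is at most a constant times $B_L$ (Appendix A.7). Rescaling a layer does not change $B_L/F_L$.

Unless stated otherwise, the constants $c,C>0$ and $\eta\in(0,1)$, and those in $\asymp$, depend only on the graph and on $\kappa$.

## 3. Forward and Backward Variance

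We decompose the variances first over pairs of paths, and then over directions in embedding space. Proofs are in Appendix A.

### 3.1 The First Variance Decomposition

Different relations have independent weights. Two message paths therefore interact directly when they follow the same sequence of relations, that is, the same *metapath*.

**Definition.** Nodes $i$ and $j$ are *linked* if they are the endpoints of two walks that start at a common node and follow the same metapath. Let $\mathcal D$ be the set of linked pairs. The graph is *coherent* if some vector $u$ with positive entries satisfies

$$\frac{(A_ru)_i}{u_i}=\frac{(A_ru)_j}{u_j}\qquad\text{for all }r\text{ and all }(i,j)\in\mathcal D.\tag{2}$$

For mean aggregation, this says that linked nodes have the same relations (Proposition 5.1).

A *kernel* is a nonzero positive semidefinite matrix with nonnegative entries. For a kernel $\Sigma$ and $g\sim\mathcal N(0,\Sigma)$, let $\theta_{ij}\in[0,\pi/2]$ be the angle with cosine $\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. By Cho & Saul (2009),

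$$\begin{aligned}\Omega_{ij}&:=2\,\mathbb P(g_i>0,\,g_j>0)=1-\theta_{ij}/\pi,\\ \Phi(\Sigma)_{ij}&:=2\,\mathbb E[\sigma(g_i)\sigma(g_j)]=\Omega_{ij}\Sigma_{ij}+\frac{\sin\theta_{ij}}{\pi}\sqrt{\Sigma_{ii}\Sigma_{jj}}.\end{aligned}\tag{3}$$

Both are zero if $\Sigma_{ii}\Sigma_{jj}=0$. Put $S_l(K)=\sum_rs_r^lA_rKA_r^\top$ and define

$$\begin{aligned}K^{l+1}&=\Phi(S_lK^l),& K^0&=H^0H^{0\top},\\ T^{l+1}&=\Omega^{l+1}\circ S_lT^l,& T^0&=I,\end{aligned}\tag{4}$$

where $\theta^{l+1}$ and $\Omega^{l+1}$ are computed from $S_lK^l$.

**Theorem 3.1.** *Fix $L$ and a balanced schedule. As $m\to\infty$, the differences $F_L-\operatorname{tr}K^L/\operatorname{tr}K^0$ and $B_L-\operatorname{tr}T^L/n$ tend to zero, uniformly over inputs.*

This fixed-depth limit is of a standard type. The recursion for $T$ keeps the first term of $\Phi$ and drops the second. The ratio $T^l_{ij}/K^l_{ij}$ is thus governed by the survival of two walkers that follow a common metapath and are killed at a rate comparable to the angle between them.

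**Theorem 3.2.** *Let the schedule be balanced.*

*(a) If the graph is coherent, then $\theta^l_{ij}\le C\eta^l$ on $\mathcal D$ for all $l\ge n$. Otherwise, for every $l\ge n$, some linked pair has $\max(\theta^l_{ij},\theta^{l+1}_{ij})\ge c$.*

*(b) Let $s_r^l=s_r$, and write $S=S_l$. There is a unique $\lambda_F$ such that $\Phi(SK^*)=\lambda_FK^*$ for some kernel $K^*$, and $K^*$ is unique on $\mathcal D$ up to scale. Let $\Omega^*$ be computed from $SK^*$, and let $\lambda_B$ be the Perron eigenvalue of $T\mapsto\Omega^*\circ ST$ on $\mathbb R^{\mathcal D}$. Then*

$$\operatorname{tr}K^L\asymp\lambda_F^L\operatorname{tr}K^0,\qquad\operatorname{tr}T^L\asymp\lambda_B^L .$$

*The quotient $\gamma=\lambda_B/\lambda_F$ is at most $1$, with equality if and only if the graph is coherent.*

So perfect correlation, which Li et al. (2023) assume for message paths, has a precise role here. Linked nodes become perfectly correlated exactly when the two rates agree.

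### 3.2 The Second Variance Decomposition

Theorem 3.2 cannot describe a network of finite width at all depths. By homogeneity, the Jacobian maps $H^0$ to $H^L$, and hence

$$B_L\ge\frac{F_L}{nm}.\tag{5}$$

To find the true behavior, we split a perturbation at each layer into a part orthogonal to all embeddings and a part in their span. The first part follows the recursion for $T$. In each layer, a fraction $O(1/m)$ of it moves into the second. On an incoherent graph, we show that every perturbation aligns with the forward signal and cannot outgrow it, however many layers follow. This leads to our main result.

**Theorem 3.3.** *There is an $m_0$, depending only on the graph and on $\kappa$, such that the following holds for all $m\ge m_0$, all $L\ge0$, all inputs and all balanced schedules.*

*(a) If the graph is coherent, then $B_L/F_L\asymp1$.*

*(b) If the graph is not coherent, then*

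$$\frac1{nm}\le\frac{B_L}{F_L}\le C\Big(e^{-cL}+\frac1m\Big).$$

*(c) If the graph is not coherent and the schedule is stationary, then*

$$\frac{B_L}{F_L}\asymp\gamma^L+\frac1m .$$

On an incoherent graph, the elementary bound (5) is therefore attained, up to a constant, after $O(\log m)$ layers. An initialization with $F_L\asymp1$ then has $B_L\asymp1/m$, and one with $B_L\asymp1$ has $F_L\asymp m$. Increasing the width makes the mismatch worse.

## 4. Proposed Initialization

We first settle the case of independent weights. For a coherent graph, fix a vector $u^0$ satisfying (2) and set

$$u_i^{l+1}=\Big(\sum_rs_r^l\,(A_ru^l)_i^2\Big)^{1/2}.\tag{6}$$

**Corollary 4.1.** *Let $m\ge m_0$ and let the schedule be balanced.*

*(a) If the graph is coherent and the layers are scaled so that $|u^{l+1}|=|u^l|$, then $F_L\asymp B_L\asymp1$ for all $L$.*

*(b) If the graph is not coherent, and $F_L\le\beta$ and $B_L\ge1/\beta$, then $\min(m,e^{cL})\le C\beta^2$.*

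If $A_ru^0=\lambda_ru^0$ for all $r$, the rule in (a) is $\sum_rs_r^l\lambda_r^2=1$. For GraphSAGE with mean aggregation it is $s_0^l+s_1^l=1$.

On incoherent graphs, one can give up independence. We use the mirrored weights of Balduzzi et al. (2017), for which only the variance has to be found. Fix positive numbers $s_r$, and let $\rho$ be the Perron eigenvalue of $S(K)=\sum_rs_rA_rKA_r^\top$ on $\mathbb R^{\mathcal D}$. For even $m$, take

$$W_r^l=\begin{pmatrix}\bar W_r^l&-\bar W_r^l\\-\bar W_r^l&\bar W_r^l\end{pmatrix},\qquad(\bar W_r^l)_{ab}\sim\mathcal N\Big(0,\frac{2s_r}{m\rho}\Big)\text{ independently}.\tag{7}$$

**Theorem 4.2.** *Use (7) with input $H^0=[X,0]$, where $X\in\mathbb R^{n\times m/2}$ is nonnegative and has no zero row. Then $F_L\asymp B_L\asymp1$ for every even $m$ and every $L$, with constants depending only on the graph and $(s_r)$. If the graph is not coherent, then for some linked pair the correlation $\mathbb E\langle Z_i^L,Z_j^L\rangle/(\mathbb E|Z_i^L|^2\,\mathbb E|Z_j^L|^2)^{1/2}$ converges to a limit below $1$ as $L\to\infty$.*

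## 5. Examples

### 5.1 Which Graphs Are Coherent

**Proposition 5.1.** *(a) If two linked nodes have different sets of relations, the graph is not coherent. For mean aggregation the converse also holds.*

*(b) If the $A_r$ have a common positive eigenvector, the graph is coherent. The converse holds if every $A_r$ has a positive diagonal.*

By (b), a self-loop together with one relation is always coherent. By (a), so is a mean-aggregated typed graph in which each relation has one source type and one target type, and each node has all relations of its type.

In contrast, take the path $1-2-3=4$ with single and double bonds as relations. Nodes $1$ and $3$ are linked through node $2$, but only node $3$ has a double bond. This graph is incoherent for every choice of positive aggregation weights.

### 5.2 The Size of the Gap

Call a node a *fork* if, for some $r$, two of its $r$-neighbors have different sets of relations. The gap between the rates does not close on large graphs in which forks are everywhere nearby.

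**Proposition 5.2.** *Consider mean aggregation with a balanced stationary schedule.*

*(a) Suppose each node has at most $d$ pairs (relation, neighbor) and lies within distance $t$ of a fork. Then $\gamma\le1-c$, where $c>0$ depends only on $d$, $t$ and $\kappa$.*

*(b) Take a projective plane with $k$ points per line. For each line, introduce a relation under which each point of that line averages over the line. With all $s_r$ equal, $\gamma\le3\pi/k$.*

## 6. Related Work

**Graph Neural Networks.** Vanishing gradients and oversmoothing in single-operator GNNs are studied by Arroyo et al. (2025) and Keriven (2025). Epping et al. (2024) find a phase without oversmoothing for wide GCNs with a saturating activation. Roth & Liebig (2023) show that sums of several aggregations can avoid rank collapse. Theorems 3.2 and 3.3 show what such diversity costs under independent ReLU initialization.

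**Initialization methods.** The closest works are Li et al. (2023), DeZoort & Hanin (2023) and Wang et al. (2025). DeZoort & Hanin allow layer-dependent operators with a common top eigenspace, one per layer, and relate outputs to Jacobians through the identity behind (5). Wang et al. prove that standard initializations of ReLU GCNs fail to preserve both forward variance and embedding variation, and they tune layer variances numerically. DeZoort & Hanin (2026) treat hyperparameter transfer in residual GNNs. To our knowledge, no earlier work gives a stability criterion for relational layers, or the depth-uniform law of Theorem 3.3.

Recursions like (4) go back to Poole et al. (2016) and Schoenholz et al. (2017), and Yang (2020) justifies them at fixed depth. Yang et al. (2019) found a mismatch of the opposite sign under batch normalization. Our conditioning of the weights follows Bolthausen (2014), and the eigenvalue argument is a standard one in nonlinear Perron–Frobenius theory (Lemmens & Nussbaum, 2012). Mirrored weights are due to Balduzzi et al. (2017); see also Burkholz & Dubatovka (2019).

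## 7. Conclusion

For the relational ReLU networks considered here, a balanced independent Gaussian initialization can stabilize both variances at large depth and width if and only if the graph is coherent. Otherwise the two gains separate geometrically until they differ by a factor of order the width. Mirrored weights remove the obstruction.

The results have three limitations. They concern second moments at initialization and make no claim about training. The threshold $m_0$ and the constants in Theorem 3.3 depend on the graph. Attention, biases, signed filters and basis decompositions of the weights are not covered.

## A. Proofs

### A.1 Conventions and Basic Estimates

Multiplying all variances in one layer by $g$ multiplies both gains by $g$. We therefore take $s_0^l=1$, so that $\kappa\le s_r^l\le1/\kappa$, and we take $|H^0|=1$. Inequalities and quotients of matrices are entrywise, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. The symbol $o(1)$ refers to $m\to\infty$, uniformly over inputs and schedules. Every lemma may be started at any layer.

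The *pair graph* has an edge $(i,j)\to(i',j')$ whenever $A_r(i,i')A_r(j,j')>0$ for some $r$. It is symmetric and has all loops, and $\mathcal D$ is the component containing the diagonal. So the entries of $S_lK$ on $\mathcal D$ depend only on those of $K$ on $\mathcal D$. Any two linked pairs are joined by a path of length exactly $t$, for each $t\ge n^2$. Consequently, a product of $n^2$ or $n^2+1$ nonnegative matrices on $\mathcal D$, each at least $c$ on the edges, has all entries bounded below. We call this *mixing*.

From (3),

$$\Phi(\Sigma)_{ii}=\Sigma_{ii},\qquad\Phi(\Sigma)_{ij}\ge\max\big\{\Sigma_{ij},\ \tfrac1\pi\sqrt{\Sigma_{ii}\Sigma_{jj}}\big\}.\tag{8}$$

For $i\ne j$, the derivative of $\Phi_{ij}$ in $\Sigma_{ij}$ is $\Omega_{ij}\ge\frac12$, and its derivatives in $\Sigma_{ii}$ and $\Sigma_{jj}$ are nonnegative. Hence, if two kernels satisfy $\Sigma\le\Sigma'$ at these three entries,

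$$\Phi(\Sigma')_{ij}-\Phi(\Sigma)_{ij}\ge\tfrac12(\Sigma'-\Sigma)_{ij}.\tag{9}$$

In particular, the map $K\mapsto\Phi(S_lK)$ is monotone. It is also homogeneous of degree one.

Let $G^l=\mathbf 1\{Z^l>0\}$. A perturbation $\Delta^0$ of the input evolves by

$$\Delta^{l+1}=G^{l+1}\circ\sum_rA_r\Delta^lW_r^l .$$

Given the past, the columns of $Z^{l+1}$ are i.i.d. $\mathcal N(0,\frac2mS_l(H^lH^{l\top}))$, and similarly for $\sum_rA_r\Delta^lW_r^l$. So, conditionally on the past,

$$\mathbb E|H^{l+1}|^2\ge|H^l|^2,\qquad\mathbb E|H^{l+1}|^4\le C|H^l|^4,\qquad\mathbb E|\Delta^{l+1}|^4\le C|\Delta^l|^4.\tag{10}$$

**Lemma A.1.** *(i) $\operatorname{tr}K^l\le\operatorname{tr}K^{l+1}\le C\operatorname{tr}K^l$. For $l\ge n$, every entry of $K^l$ is at least $c\operatorname{tr}K^l$.*

*(ii) Two unit inputs give comparable values of $\operatorname{tr}K^l$, uniformly in $l$.*

*(iii) $\operatorname{tr}T^l\ge1$ for all $l$, and $T^{n+n^2}\ge c$ on $\mathcal D$.*

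*Proof.* We have $K^l_{ii}\le K^{l+1}_{ii}\le C\operatorname{tr}K^l$, and $K^{l+1}_{ii}\ge cK^l_{jj}$ for every neighbor $j$ of $i$. Connectivity bounds the diagonal below after $n$ layers, and (8) then bounds the other entries. This proves (i). Part (ii) follows from (i) at layer $n$ and monotonicity. At a node $i$ with nonzero input, $\Omega^l_{ii}=1$ and so $T^l_{ii}\ge1$ for all $l$. For $l\ge n$ we have $\Omega^l\ge\frac12$, so mixing gives (iii). ∎

Write $\hat\Omega^l=\frac2mG^lG^{l\top}$.

**Lemma A.2.** *For large $m$ and $L\le(\log m)^2$, there is an event $\mathcal E_L$, determined by $Z^1,\dots,Z^L$ and of probability at least $1-e^{-m^{1/4}}$, on which*

$$H^lH^{l\top}=(1\pm m^{-1/4})K^l,\qquad\hat\Omega^l=(1\pm m^{-1/8})\Omega^l\qquad(1\le l\le L).$$

*Moreover, $F_L=(1+o(1))\operatorname{tr}K^L$ uniformly in this range.*

*Proof.* Given $H^l$, each entry of $H^{l+1}H^{l+1\top}$ or $\hat\Omega^{l+1}$ either vanishes identically or is an average of $m$ i.i.d. variables. Their subexponential norm is at most $C$ times their mean, by (8) and $\Omega\ge\frac12$. By Bernstein's inequality (Vershynin, 2018, Section 2.8), the relative error exceeds $\epsilon=m^{-1/3}$ with probability at most $2e^{-cm\epsilon^2}$. Let $\mathcal E_L$ be the event that this never happens.

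On $\mathcal E_L$, monotonicity and homogeneity give $(1-\epsilon)^lK^l\le H^lH^{l\top}\le(1+\epsilon)^lK^l$. The cosines of the angles are then off by $O(l\epsilon)$, and the angles by $O(\sqrt{l\epsilon})$. This proves both estimates. By (10), the complement of $\mathcal E_L$ contributes at most $C^Le^{-m^{1/4}/2}=o(1)$ to $F_L$. ∎

### A.2 The Second Decomposition and Theorem 3.1

Let $\Delta^0$ have i.i.d. $\mathcal N(0,1/m)$ entries, so that $\mathbb E|\Delta^L|^2=nB_L$. Let $\Pi_l$ be the orthogonal projection onto the row space of $H^l$, which has rank at most $n$. Starting from $\Xi^0=\Delta^0$, define

$$X^l=\Xi^l(I-\Pi_l),\qquad Y^l=\Xi^l\Pi_l,\qquad\Xi^{l+1}=G^{l+1}\circ\sum_rA_rX^lW_r^l.$$

With $J_l=\partial H^L/\partial H^l$, we have $\Delta^L=X^L+\sum_{l=0}^LJ_lY^l$.

Let $\Lambda_l$ be the supremum of $\|J_l\Delta\|_2$ over deterministic nonnegative $H^l$ and unit $\Delta$. Let $\mathcal F$ be generated by $Z^1,\dots,Z^L$. Put $\tilde T^l=\mathbb E[X^lX^{l\top}\mid\mathcal F]$ and $\tilde T^{-1}=I$.

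**Lemma A.3.** *We have $\tilde T^0=(1-\operatorname{rank}\Pi_0/m)I$ and $\tilde T^{l+1}=\tilde\Omega^{l+1}\circ S_l\tilde T^l$. Here $\tilde\Omega^{l}$ is determined by $Z^l$ and satisfies $\max(0,\hat\Omega^l-2n/m)\le\tilde\Omega^l\le\hat\Omega^l$. Furthermore,*

$$\|\Delta^L-X^L\|_2\le\frac C{\sqrt m}\sum_{l=0}^L\Lambda_l\big(\mathbb E\operatorname{tr}\tilde T^{l-1}\big)^{1/2}.\tag{11}$$

*Proof.* The projection $\Pi_l$ depends only on earlier layers. We may therefore replace $W_r^l$ by $\Pi_lW_r^l+(I-\Pi_l)\tilde W_r^l$, with $\tilde W$ an independent copy, without changing the joint law. The forward pass does not depend on $\tilde W$, whereas $X^lW_r^l=X^l\tilde W_r^l$.

Given $\mathcal F$ and $X^l$, the columns of $\sum_rA_rX^lW_r^l$ are thus i.i.d. $\mathcal N(0,\frac2mS_l(X^lX^{l\top}))$. This gives the recursion, with

$$\tilde\Omega^{l+1}_{ij}=\frac2m\sum_{a=1}^mG^{l+1}_{ia}G^{l+1}_{ja}\big(1-(\Pi_{l+1})_{aa}\big).$$

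It also gives $\mathbb E[|Y^{l+1}|^2\mid\mathcal F]\le\frac{2n}m\operatorname{tr}S_l\tilde T^l\le\frac Cm\operatorname{tr}\tilde T^l$. Similarly, $\mathbb E|Y^0|^2\le n^2/m$. Since $Y^l$ is independent of the weights in $J_l$, we have $\|J_lY^l\|_2\le\Lambda_l\|Y^l\|_2$, and (11) follows. ∎

On $\mathcal E_L$ we have $\tilde T^L=(1+o(1))T^L$, and always $\tilde T^L\le C^L$. With Lemma A.1(iii), this gives

$$\mathbb E\operatorname{tr}\tilde T^L=(1+o(1))\operatorname{tr}T^L\qquad\text{uniformly for }L\le(\log m)^2.\tag{12}$$

For fixed $L$, (10) gives $\Lambda_l\le C^L$, so the right side of (11) is $o(1)$. Therefore

$$nB_L=\operatorname{tr}T^L+o(1),\qquad\mathbb E[\mathbf 1_{\mathcal E_L}\Delta^L\Delta^{L\top}]=T^L+o(1).\tag{13}$$

Together with Lemma A.2, this proves Theorem 3.1. ∎

### A.3 Angles on Incoherent and Coherent Graphs

For $l\ge n$, define a matrix on $\mathcal D$ by

$$\mathsf P_l\big((i,j),(i',j')\big)=\Omega^{l+1}_{ij}\sum_rs_r^lA_r(i,i')A_r(j,j')\,\frac{K^l_{i'j'}}{K^{l+1}_{ij}}.$$

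Then $T^{l+1}/K^{l+1}=\mathsf P_l(T^l/K^l)$ on $\mathcal D$. By Lemma A.1, $\mathsf P_l\ge c$ on the edges of the pair graph. By (3), its row $(i,j)$ sums to one minus the *defect*

$$\frac{\sin\theta}{\sin\theta+(\pi-\theta)\cos\theta}\ \ge\ \frac{\sin\theta}\pi,\qquad\theta=\theta^{l+1}_{ij}.$$

**Lemma A.4.** *Suppose the graph is not coherent. For $l\ge n$, some linked pair has $\max(\theta^l_{ij},\theta^{l+1}_{ij})\ge c$, and*

$$\|\mathsf P_{l+t-1}\cdots\mathsf P_l\|_\infty\le Ce^{-ct}.$$

*In particular, $T^l\le Ce^{-cl}\operatorname{tr}K^l$ on $\mathcal D$ for all $l$, even if $T^0$ is replaced by the all-ones matrix.*

*Proof.* Suppose the first claim fails. By Lemma A.1 and compactness, there are a kernel $\Sigma$ with positive diagonal and positive variances $s_r$ such that $\Sigma$ and $S\Phi(\Sigma)$ both have zero angles on $\mathcal D$. With $u_i=\sqrt{\Sigma_{ii}}$, we get $\Phi(\Sigma)_{ij}=u_iu_j$ on $\mathcal D$. Hence

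$$(S\Phi(\Sigma))_{ij}=\sum_rs_r(A_ru)_i(A_ru)_j\qquad\text{on }\mathcal D.$$

Equality in the Cauchy–Schwarz inequality makes the vectors $((A_ru)_i)_r$ and $((A_ru)_j)_r$ proportional. Their coordinates at $r=0$ are $u_i$ and $u_j$. So (2) holds, a contradiction.

Now run the substochastic chain $\mathsf P_{l+n^2+1}\cdots\mathsf P_l$ from any pair. One of its last two steps has a row with defect at least $c$. By mixing, the chain is at that row at that step with probability at least $c$. The product therefore has norm at most $1-c$, and we iterate. The last claim follows because $T^n\le CK^n$. ∎

Now suppose the graph is coherent, and define $u^l$ by (6). Put $a_r(i)=(A_ru^l)_i/u^l_i$ and $t_i=u_i^{l+1}/u_i^l=(\sum_rs_r^la_r(i)^2)^{1/2}$.

Each $u^l$ satisfies (2), by induction. Indeed, if $u^l$ does, then $t_i=t_j$ on $\mathcal D$. Let $(i,j)\in\mathcal D$ with $a_r(i)=a_r(j)>0$. Every $r$-neighbor of $i$ is linked to every $r$-neighbor of $j$, so $t$ takes a single value $t'$ on both neighborhoods. Then $(A_ru^{l+1})_i/u_i^{l+1}=t'a_r(i)/t_i$, and the same value is obtained for $j$. As in Lemma A.1, all entries of $u^l$ and $u^{l+1}$ are comparable.

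Set $p_r(i)=s_r^la_r(i)^2/t_i^2$ and $P_r(i,i')=A_r(i,i')u^l_{i'}/(A_ru^l)_i$, omitting relations that $i$ does not have. Then $\sum_rp_r(i)=1$, and $p_r(i)=p_r(j)$ on $\mathcal D$. So

$$\mathsf Q_l\big((i,j),(i',j')\big)=\sum_rp_r(i)P_r(i,i')P_r(j,j')$$

is stochastic on $\mathcal D$ and at least $c$ on the edges.

Normalize the rows of $H^l$ and $\Delta^l$ as $\hat h_i^l=h_i^l/u_i^l$ and $\hat\delta_i^l=\delta_i^l/u_i^l$. Define

$$\hat z_i=\Big(\sqrt{p_r(i)}\sum_{i'}P_r(i,i')\hat h^l_{i'}\Big)_r .$$

Then $\langle\hat z_i,\hat z_j\rangle=S_l(H^lH^{l\top})_{ij}/(u_i^{l+1}u_j^{l+1})$. On $\mathcal D$, by expansion and by Jensen's inequality,

$$\langle\hat z_i,\hat z_j\rangle=\mathsf Q_l\big[\langle\hat h^l_\cdot,\hat h^l_\cdot\rangle\big](i,j),\qquad|\hat z_i-\hat z_j|^2\le\mathsf Q_l\big[|\hat h^l_\cdot-\hat h^l_\cdot|^2\big](i,j).\tag{14}$$

**Lemma A.5.** *Suppose the graph is coherent. For every width,*

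$$F_l\asymp|u^l|^2,\qquad B_l\le C|u^l|^2,\qquad\mathbb E|\hat z_i-\hat z_j|^2\le C\eta^l\ \text{ on }\mathcal D.$$

*At infinite width, $K^l_{ii}\asymp(u_i^l)^2$ and $\theta^l\le C\eta^l$ on $\mathcal D$ for $l\ge n$, and $T^l_{ij}\ge cu_i^lu_j^l$ on $\mathcal D$ for $l\ge n+n^2$.*

*Proof.* By (8), given the past, $\mathbb E\langle\hat h_i^{l+1},\hat h_j^{l+1}\rangle\ge\langle\hat z_i,\hat z_j\rangle$, with equality for $i=j$. With (14), this has three consequences.

- The quantity $\max_i\mathbb E|\hat h_i^l|^2$ does not increase.
- By mixing, $\mathbb E\langle\hat h_i^l,\hat h_j^l\rangle\ge c$ on $\mathcal D$ for $l\ge n^2$. For smaller $l$, we use $F_l\ge1$.
- The function $d_l(i,j)=\mathbb E|\hat h_i^l-\hat h_j^l|^2$ satisfies $d_{l+1}\le\mathsf Q_ld_l$ and vanishes on the diagonal. By mixing, it decays geometrically.

The symmetry $W^l\mapsto-W^l$ gives $\mathbb E|\delta_i^{l+1}|^2\le\mathbb E\,S_l(\Delta^l\Delta^{l\top})_{ii}$. So $\max_i\mathbb E|\hat\delta_i^l|^2$ does not increase either, which bounds $B_l$.

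The same three arguments apply to vectors with Gram matrix $K^l$, and they bound $K^l_{ii}$ and $\theta^l$. Finally, on $\mathcal D$, the matrix $T^l_{ij}/(u_i^lu_j^l)$ evolves by $\mathsf Q_l$ followed by multiplication by $1-\theta^{l+1}/\pi$. The angles are summable and at most $\pi/2$, so Lemma A.1(iii) gives the last claim. ∎

### A.4 Proof of Theorem 3.2

Part (a) is contained in Lemmas A.4 and A.5.

For (b), apply Brouwer's theorem to $K\mapsto\Phi(SK)/\operatorname{tr}\Phi(SK)$ on the kernels of trace one. This gives $K^*$ and $\lambda_F\in[1,C]$. Lemma A.1 gives $K^*\ge c$ and $\operatorname{tr}K^l\asymp\lambda_F^l$ for every initial kernel of trace one. So $\lambda_F$ is unique.

For $l\ge n$, let $\alpha_l$ and $\beta_l$ be the minimum and maximum of $K^l/(\lambda_F^lK^*)$ on $\mathcal D$. Both lie in $[c,C]$. By monotonicity, $\alpha_l$ increases and $\beta_l$ decreases. Applying (9) $n^2$ times, mixing gives

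$$\alpha_{l+n^2}\ge\alpha_l+c(\beta_l-\alpha_l).$$

So $K^l/\lambda_F^l$ converges geometrically on $\mathcal D$ to a multiple of $K^*$. This proves the uniqueness of $K^*$.

It follows that $\Omega^l/\Omega^*\to1$ geometrically on $\mathcal D$. With Lemma A.1(iii) and the Perron–Frobenius theorem, we get $\operatorname{tr}T^l\asymp\lambda_B^l$.

Finally, let $\mathsf P^*$ be the matrix $\mathsf P_l$ for the trajectory started at $K^*$. It is similar to $T\mapsto\lambda_F^{-1}\Omega^*\circ ST$, so its spectral radius is $\gamma$. It is irreducible and substochastic. Hence $\gamma\le1$, with equality exactly when all limiting angles on $\mathcal D$ vanish. By (a), this happens exactly when the graph is coherent. ∎

### A.5 Proof of Theorem 3.3(a)

By Lemma A.5, it remains to show that $B_L\ge c|u^L|^2$. Let $k\ge n+n^2$ be a constant chosen below, and let $\mathcal E=\mathcal E_k$. For $L<k$, the bound follows from (13) and Lemma A.1(iii). For $l\ge k$, put

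$$\mu_l=\min_{(i,j)\in\mathcal D}\mathbb E\big[\mathbf 1_{\mathcal E}\langle\hat\delta_i^l,\hat\delta_j^l\rangle\big].$$

By (13) and Lemma A.5, $\mu_k\ge c_1$ for large $m$, with $c_1$ independent of $k$. It suffices to show that $\mu_l\ge c_1/2$ for all $l\ge k$.

*The loss in one layer.* Let $g$ and $y$ be the first columns of $Z^{l+1}$ and $\sum_rA_r\Delta^lW_r^l$, with entry $i$ multiplied by $\sqrt{m/2}/u_i^{l+1}$. Given the past, they are jointly centered Gaussian, and on $\mathcal D$

$$\mathbb E\langle\hat\delta_i^{l+1},\hat\delta_j^{l+1}\rangle=2\,\mathbb E[\mathbf 1\{g_i>0,g_j>0\}y_iy_j],\qquad\mathbb E[y_iy_j]=\mathsf Q_l\big[\langle\hat\delta^l_\cdot,\hat\delta^l_\cdot\rangle\big](i,j).$$

If $g_i$ has zero variance, all neighbors of $i$ have zero embeddings. They then have zero perturbations too, so $y_i=0$. Symmetry therefore gives $2\mathbb E[\mathbf 1\{g_i>0\}y_iy_j]=\mathbb E[y_iy_j]$ in every case. With $b_l=\max_i|\hat\delta_i^l|$, the Cauchy–Schwarz inequality yields

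$$\mu_{l+1}\ge\mu_l-C\,(\mathbb Eb_l^4)^{1/2}\max_{(i,j)\in\mathcal D}\mathbb P(\mathcal E,\ g_i>0\ge g_j)^{1/2}.\tag{15}$$

Given the past, $|\hat\delta_i^{l+1}|^2$ has mean at most $b_l^2$ and variance at most $Cb_l^4/m$. Hence $\mathbb Eb_l^4\le C(1+Cm^{-1/2})^l$.

*Small embeddings.* Let $\nu_l$ be the smallest nonzero value of $|\hat h_i^l|$, with $\nu_l=\infty$ if $H^l=0$. By nonnegativity, each $|\hat z_i|$ is either zero or at least $c\nu_l$.

In the latter case, $|\hat h_i^{l+1}|^2/|\hat z_i|^2$ has the law of $\frac2m\chi^2_\beta$ with $\beta\sim\mathrm{Bin}(m,\frac12)$. On $\{\beta\ge1\}$, this variable has a moment of order $-\frac14$ that is bounded uniformly in $m$. Thus

$$\mathbb E[\nu_{l+1}^{-1/2}\mid H^l]\le C\nu_l^{-1/2}.$$

For fixed $N\ge n$, Lemmas A.2 and A.5, started at layer $l$, give $\nu_{l+N}\ge c\nu_l$ except with probability $o(1)$. Here $c$ does not depend on $N$. Applying Cauchy–Schwarz on the exceptional event, we get for large $m$

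$$\mathbb E[\nu_{l+N}^{-1/4}\mid H^l]\le C_1\nu_l^{-1/4},$$

with $C_1$ independent of $N$. Fix $\eta$ as in Lemma A.5, and choose $N$ with $C_1^{1/N}\le\eta^{-1/32}$. Since $\nu_k\ge c$ on $\mathcal E$, we obtain $\mathbb E[\mathbf 1_{\mathcal E}\nu_l^{-1/4}]\le C\eta^{-l/32}$, with $C$ independent of $k$.

*Conclusion.* If $g_i>0\ge g_j$, then $|g_i-g_j|>\tau$ or $0<g_i\le\tau$. Taking $\tau=\eta^{l/4}$, we get

$$\mathbb P(\mathcal E,\ g_i>0\ge g_j)\le\frac{C\eta^l}{\tau^2}+C\tau^{1/4}\,\mathbb E[\mathbf 1_{\mathcal E}\nu_l^{-1/4}]\le C\eta^{l/32}.$$

For large $m$, the loss in (15) is therefore at most $C\eta^{l/128}$. Choose $k$ so that these losses sum to at most $c_1/2$ over $l\ge k$, and then choose $m_0$. ∎

### A.6 Proof of Theorem 3.3(b) and (c)

Throughout this subsection, the graph is not coherent. We first show that every perturbation aligns with the forward signal.

**Lemma A.6.** *There is a constant $a_0$ with the following property. For each $\epsilon>0$ there is an $N$ such that, for all large $m$ and all deterministic unit $H^0\ge0$ and unit $\Delta^0$,*

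$$\|\Delta^N-aH^N\|_2\le\epsilon\|H^N\|_2$$

*for some random variable $a$ that is determined by the first $N$ layers and satisfies $|a|\le a_0$.*

*Proof. Step 1: reduction to a deterministic recursion.* With probability $1-o(1)$, all entries of $H^nH^{n\top}$ lie in $[c,C]$ and $|\Delta^n|\le C$. This follows from Lemmas A.1 and A.2 and Chebyshev's inequality. Otherwise, set $a=0$.

Condition on such a state, and consider the Gram matrices $(K,M,U)=(HH^\top,H\Delta^\top,\Delta\Delta^\top)$. Their values at the next layer are averages of $m$ i.i.d. matrices, with means

$$K'=\Phi(\Sigma),\qquad M'_{ij}=2\mathbb E[\sigma(g_i)\mathbf 1\{g_j>0\}y_j],\qquad U'_{ij}=2\mathbb E[\mathbf 1\{g_i>0,g_j>0\}y_iy_j].$$

Here $(g,y)$ is centered Gaussian with $\mathbb Egg^\top=\Sigma=S_lK$, $\mathbb Egy^\top=S_lM$ and $\mathbb Eyy^\top=S_lU$.

This map is continuous wherever the diagonal of $K$ is positive. For fixed $N$, compactness shows that the Gram matrices at layer $N$ differ from its deterministic iterate by $o(1)$ in probability. The bounds (10) give uniform integrability and $\|H^N\|_2\ge1$. It therefore suffices to find $|a|\le a_0$ such that the iterate satisfies

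$$\operatorname{tr}(U-2aM+a^2K)\le\tfrac14\epsilon^2\operatorname{tr}K\quad\text{at layer }N.$$

From layer $2n$ on, Lemmas A.1 and A.4 apply to the iterate. At layer $2n$, it has $K\ge c$ and bounded $M$ and $U$.

*Step 2: the cross term.* Gaussian integration by parts in $y_j$ gives

$$M'_{ij}=\Omega_{ij}(S_lM)_{ij}+\frac{\sin\theta_{ij}}\pi\sqrt{\Sigma_{ii}\Sigma_{jj}}\;\frac{(S_lM)_{jj}}{\Sigma_{jj}}.$$

Comparing with (3), we see that $M/K$ evolves on $\mathcal D$ by a stochastic matrix that dominates $\mathsf P_l$. By mixing, the intervals spanned by its values are nested and shrink geometrically.

Choose $a$ in the interval at layer $N$. Then $|a|\le a_0$, where $a_0$ bounds $|M/K|$ at layer $2n$. Replace $\Delta$ by $\Delta-aH$. This commutes with the recursion, because $\sigma(g)=\mathbf 1\{g>0\}g$. We now have $|M^l_{ij}|\le C\eta^lK^l_{ij}$ on $\mathcal D$ for $2n\le l\le N$.

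*Step 3: the remainder.* Replace the indicators in $U'$ by a smooth increasing function $\chi$ that goes from $0$ to $1$. Integration by parts gives

$$\begin{aligned}\mathbb E[\chi(g_i)\chi(g_j)y_iy_j]={}&(S_lU)_{ij}\,\mathbb E[\chi(g_i)\chi(g_j)]+(S_lM)_{ij}\,\mathbb E[\chi'(g_i)\chi(g_j)y_i]\\&+(S_lM)_{jj}\,\mathbb E[\chi(g_i)\chi'(g_j)y_i].\end{aligned}$$

Regress $y_i$ on $g_j$ and use $\int\chi'=1$. This gives $\mathbb E[\chi'(g_j)|y_i|]\le C\sqrt{(S_lU)_{ii}/\Sigma_{jj}}$, uniformly in $\chi$, and likewise for $g_i$. Let $\chi$ tend to the indicator. By (8) and Step 2, the function $w_l=|U^l|/K^l$ on $\mathcal D$, with entrywise absolute values, satisfies

$$w_{l+1}\le\mathsf P_lw_l+C\eta^l\|w_l\|_\infty^{1/2}.$$

First, $1+\|w_{l+1}\|_\infty\le(1+C\eta^l)(1+\|w_l\|_\infty)$, so $w_l$ is bounded. Then Lemma A.4 gives

$$\|w_N\|_\infty\le Ce^{-cN}+C\sum_{l<N}\eta^le^{-c(N-l)},$$

which tends to zero as $N\to\infty$. ∎

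The next lemma extends this fixed-depth estimate to all depths. For nonnegative $H$, let $f_l(H)=\|H^L\|_2$ when the network is started from $H^l=H$. Let $\underline f_l$ be the infimum of $f_l$ over unit nonnegative $H$.

**Lemma A.7.** *For large $m$ and all $l\le L$, we have $\Lambda_l\le C\underline f_l$.*

*Proof.* Let $a_1=a_0+1$. Call layer $l$ *good* if

$$\|J_l\Delta\|_2\le a_1f_l(H)\,|\Delta|/|H|$$

for all nonzero $H^l=H\ge0$ and all $\Delta$. Layer $L$ is good.

Suppose layer $l$ is good, and let $H_t$, $t\in[0,1]$, be the segment between two unit nonnegative matrices. Then $|H_t|\ge1/\sqrt2$ and $|H_1-H_0|\le\sqrt2$. For fixed weights, the output is piecewise linear in $t$, with derivative $J_l(H_1-H_0)$ almost everywhere. Minkowski's inequality gives

$$|f_l(H_t)-f_l(H_0)|\le2a_1\int_0^tf_l(H_\tau)\,d\tau.$$

By Grönwall's inequality, $f_l\le e^{2a_1}\underline f_l$ on unit nonnegative matrices. At $H=0$ the Jacobian vanishes unless $l=L$. Hence

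$$\Lambda_l\le a_1e^{2a_1}\underline f_l.\tag{16}$$

Take $N$ from Lemma A.6 with $\epsilon=1/(a_1e^{2a_1})$. Suppose layer $l+N$ is good, and start from unit $H$ and $\Delta$ at layer $l$. Since $J_{l+N}H^{l+N}=H^L$,

$$\begin{aligned}\|J_l\Delta\|_2&\le\|aH^L\|_2+\Lambda_{l+N}\|\Delta^{l+N}-aH^{l+N}\|_2\\&\le a_0f_l(H)+\underline f_{l+N}\|H^{l+N}\|_2\ \le\ a_1f_l(H).\end{aligned}$$

By homogeneity, layer $l$ is good. So (16) holds whenever $N$ divides $L-l$. For any other $l$, let $l'$ be the next such layer. Then (10) gives $\Lambda_l\le C^N\Lambda_{l'}$ and $\underline f_l\ge\underline f_{l'}$. ∎

**Lemma A.8.** *For large $m$ and all $l$, we have $\mathbb E\operatorname{tr}\tilde T^l\le Ce^{-cl}F_l$.*

*Proof.* Cut the network into blocks of $N$ layers. For one block, let $\psi\ge1$ be the infimum of its forward gain over inputs. Let $\hat T$ be the result of applying $T\mapsto\hat\Omega\circ S_lT$ across the block, starting from the all-ones matrix.

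By Lemma A.3, the block multiplies $\max_{\mathcal D}\tilde T$ by at most $\max_{\mathcal D}\hat T$. Whatever the input to the block, Lemmas A.2, A.4 and A.1(ii) give

$$\mathbb E\max_{\mathcal D}\hat T\le Ce^{-cN}\psi+o(1).$$

Choose $N$, and then $m_0$, so that this is at most $\psi/2$. Each block multiplies $F$ by at least $\psi$, so it at least halves the resulting bound on $\mathbb E\max_{\mathcal D}\tilde T/F$. An incomplete last block costs a factor of at most $C^N$. ∎

We can now finish the proof. We have $F_L\ge F_l\,\underline f_l^{\,2}$, and $F_l$ is nondecreasing. By Lemmas A.7 and A.8, the $l$-th term of the sum in (11) is at most $Ce^{-cl}\sqrt{F_L}$. Hence

$$\Big|\sqrt{nB_L}-\sqrt{\mathbb E\operatorname{tr}\tilde T^L}\Big|\le C\sqrt{F_L/m}.\tag{17}$$

Lemma A.8 now gives the upper bound in (b). The lower bound is (5).

For (c), first let $L\le(\log m)^2$. Lemma A.2, (12) and Theorem 3.2 give $\mathbb E\operatorname{tr}\tilde T^L\asymp\gamma^LF_L$. So (17) yields

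$$c\gamma^{L/2}-Cm^{-1/2}\le\sqrt{B_L/F_L}\le C\big(\gamma^{L/2}+m^{-1/2}\big).$$

Combining the left inequality with (5) proves (c) in this range. Lemma A.4 gives $\gamma\le e^{-c}$. So for $L>(\log m)^2$ and large $m$, both $\gamma^L$ and $e^{-cL}$ are below $1/m$, and (c) follows from (b). ∎

### A.7 Remaining Proofs

**Corollary 4.1.** The estimate $F_L\asymp|u^L|^2$ of Lemma A.5 is unaffected by rescaling layers. With Theorem 3.3(a), it gives (a). Part (b) is a restatement of the upper bound in Theorem 3.3(b). ∎

**Theorem 4.2.** Let $\bar H^l$ be the first half of the columns of $H^l$ minus the second half. Then

$$Z^{l+1}=[\bar H^{l+1},-\bar H^{l+1}],\qquad\bar H^{l+1}=\sum_rA_r\bar H^l\bar W_r^l,\qquad|H^l|=|\bar H^l|.$$

Because of the self-loop, almost surely no entry of $\bar H^l$ vanishes for $l\ge1$. Exactly one gate of each mirrored pair is therefore open, and perturbations obey the same linear recursion and norm identity. Thus

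$$F_L=\frac{\operatorname{tr}(S/\rho)^L(XX^\top)}{|X|^2},\qquad B_L=\frac{\operatorname{tr}(S/\rho)^L(I)}n .$$

The map $S$ is primitive on $\mathbb R^{\mathcal D}$, so both are of order one. On $\mathcal D$, the matrix $\mathbb E\bar H^L\bar H^{L\top}$ converges to a positive Perron vector $K^\circ$ of $S$. If all its correlations on $\mathcal D$ were $1$, then $K^\circ$ and $SK^\circ=\rho K^\circ$ would both have zero angles there. The Cauchy–Schwarz argument of Lemma A.4 would then give coherence. ∎

**Proposition 5.1.** We have $(A_ru)_i>0$ exactly when $i$ has relation $r$. This proves the first claim in (a), and $u=\mathbf 1$ proves the converse. A common positive eigenvector satisfies (2). If all diagonals are positive, either coordinate of a pair can move while the other stays. Then all pairs are linked, and (2) says that $u$ is a common eigenvector. ∎

**Proposition 5.2(a).** In this proof, constants depend only on $d$, $t$ and $\kappa$. At the largest diagonal entry of $K^*$, the eigenvalue equation gives $\lambda_F\le d/\kappa$. It also gives $\lambda_FK^*_{ii}\ge\kappa d^{-2}K^*_{i'i'}$ for neighbors $i,i'$. Neighboring diagonal entries are therefore comparable, and by (8), $\mathsf P^*\ge c$ on the edges of the pair graph.

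Suppose $i$ has relation $r$ and $j$ does not. Represent $SK^*$ as the Gram matrix of vectors with one block per relation. Block $r$ carries a fraction at least $c$ of the squared norm at $i$, and it vanishes at $j$. So $\sin\theta_{ij}\ge c$, and the pair has defect at least $c$.

Now start from any linked pair. Move the first walker to a fork, and let the second follow the same metapath. If the second cannot follow, we have reached a pair with different relation sets. Otherwise, let the second take one more step along the relation of the fork. If it cannot, we are again done. If it can, one of the two choices available to the first walker has a relation set different from that of the second. Hence $\|(\mathsf P^*)^{t+2}\|_\infty\le1-c$, and the claim follows. ∎

**Proposition 5.2(b).** Take $s_r=1$. Each point lies on $k$ lines. At the smallest diagonal entry of $K^*$, (8) gives $\lambda_F\ge1+k/\pi$.

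Let $T$ have diagonal entries $k$ and all other entries $1$. Its mean over the pairs of points on a line is $2-1/k$. Two distinct points share exactly one line, so $ST\le3T$. Since $\Omega^*\le1$, we get $\lambda_B\le3$. ∎

**Cross-entropy gradients.** Let the logits be $O=H^LW$, where $W$ has $n_y\ge2$ columns and i.i.d. $\mathcal N(0,1/m)$ entries. The gradient of the mean loss with respect to $H^0$ is

$$\frac1n\sum_{i,a}\big(\operatorname{softmax}(O_i)_a-\mathbf 1\{y_i=a\}\big)\nabla O_{ia},$$

and $\mathbb E\sum_{i,a}|\nabla O_{ia}|^2=n_ynB_L$. By Cauchy–Schwarz, its expected squared norm is at most $2n_yB_L$. For independent uniform labels, it is at least the expected variance over the labels, which equals $(1-1/n_y)B_L/n$. ∎
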